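# Overparameterization Debiasing with an Unknown Source Covariance: Consistent Transfer Learning from the Optimal Number of Pretrained Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning for linear regression in dimension $d$, given $n$ target examples and $m$ overparameterized least-squares pretrained models whose training data are unavailable. Boharon and Dar (2026) proved that a scalar debiasing makes transfer consistent as $m$ grows, provided that the source inputs are isotropic. We treat an unknown source covariance with eigenvalues in $[1,1+\delta]$. We propose a debiasing that regresses the squared norms of the pretrained models on the models themselves. With it and a matching lower bound, we prove that for $m\le d\min\{n,d\}$ the minimax excess test error has order
$$\frac{d}{n+md}+\min\Big\{\delta^2,\ \frac{d}{n+m}\Big\}.$$
For $n\asymp d$ and any fixed $\delta>0$, consistency is possible if and only if $m/d\to\infty$, and our method then achieves it without tuning. For $1\ll m\ll d$ we find the exact limit of the optimal error and show that scalar debiasing attains it.

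## 1 Introduction

A pretrained model is often released without its training data. If it is an overparameterized least-squares model, it is shrunk toward zero, and averaging many such models leaves this bias in place.

Boharon and Dar [1] showed that the bias makes their penalized transfer learning inconsistent: the test error stays above the noise level as the number $m$ of models grows. Their central positive result [1, Theorem 5.6] is that a scalar correction restores consistency. It assumes isotropic source and target inputs, a known source sample size, and an optimally tuned penalty. For anisotropic sources the shrinkage is a matrix that depends on the unknown source covariance. They consider its estimation impractical without further assumptions, and examine a validated scalar correction empirically [1, Section 5.5].

This leaves two questions. *Can an unknown anisotropic bias be removed without the source data? How many pretrained models does this take?*

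We answer the first with a new debiasing. The mean of the pretrained models is biased, but their fluctuations around it reveal the target parameters up to two scalars, which the target data can supply. **The resulting predictor is consistent for every well-conditioned source covariance once $m\gg d$.** It does not use the covariances, the source sample size, or the noise levels. For isotropic sources it needs only $m\to\infty$, as in [1].

We answer the second with a lower bound for all learning methods. **With a known source covariance, a pretrained model is worth about $d$ target examples. With an unknown anisotropic covariance, it is worth about one.**

Finally, we compute the limiting error of optimally tuned scalar debiasing. It is positive unless the limiting source spectrum is a single point. **Scalar debiasing is asymptotically optimal for $1\ll m\ll d$, but for $m\gg d$ it keeps an error that our method removes.**

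## 2 Related Works

**Transfer from pretrained linear models:** The closest work is [1], which extends the single-model analysis of Dar et al. [2]. We use the task model of its debiasing consistency theorem. Shabanzadeh et al. [3] give deterministic equivalents and scaling laws for fine-tuning one pretrained ridge model under covariance shift. Singh and Diggavi [4] combine representations from several underparameterized sources. These works do not study the removal of an unknown matrix shrinkage.

**Aggregation of biased estimators:** Dobriban and Sheng [5] derive optimal scalar weights for local ridge estimators under general covariance. Our Theorem 5.1(a) is a calculation of the same kind. Lecoiu et al. [6] optimize both the local shrinkage rules and the linear weights. Lee et al. [7] debias each estimator using its training data. Here the local rule is fixed, its data are unavailable, and the aggregation is nonlinear.

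**The anisotropic overparameterization bias:** The approximation of the shrinkage matrix by $\Sigma(\Sigma+\kappa I)^{-1}$ is known [8], and Han and Xu [9] describe the interpolator through a Gaussian sequence model. We also need mixed third moments and a Fisher information bound, which we derive directly. Regressing squared norms on points is Kåsa's algebraic circle fit [10]. Our contribution is to apply it to pretrained models and to show that two scalars correct its noise bias.

## 3 Problem Formulation and Notations

**Source tasks.** For $j=1,\dots,m$, the matrix $Z_j\in\mathbb R^{\tilde n\times d}$ has i.i.d. $\mathcal N(0,\Sigma)$ rows, and
$$v_j=Z_j\theta_j+\xi_j,\qquad \theta_j=\beta+\eta_j,\qquad \eta_j\sim\mathcal N\big(0,\tfrac{\sigma_\eta^2}{d}I\big).$$
Only the minimum $\ell_2$-norm solutions $\hat\theta_j=Z_j^+v_j$ are observed. We write $\rho=\tilde n/d$.

**Target task.** We observe $X\in\mathbb R^{n\times d}$ and $y=X\beta+\epsilon$, where $\beta\sim\mathcal N(0,\frac bdI)$ and $b>0$. The rows of $X$ are i.i.d. copies of $\Sigma_x^{1/2}t$, where $t$ has i.i.d. standardized entries. The vectors $\epsilon$ and $\xi_j$ have i.i.d. centered entries with variances $\sigma_\epsilon^2>0$ and $\sigma_\xi^2>0$. The designs, the noises and $\beta$ are independent. The expected test error of a predictor $\hat\beta$ is $\sigma_\epsilon^2+\mathcal R(\hat\beta;\Sigma)$, where
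$$\mathcal R(\hat\beta;\Sigma)=\mathbb E\big[(\hat\beta-\beta)^T\Sigma_x(\hat\beta-\beta)\big].$$
*Consistency* means $\mathcal R\to0$.

**Assumption 3.1.** For fixed $K\ge1$ and $\rho_0>0$, we have $\rho_0\le\rho\le1-\rho_0$, $K^{-1}I\preceq\Sigma_x\preceq KI$, and
$$\Sigma\in\mathcal S_\delta:=\{\Sigma: I\preceq\Sigma\preceq(1+\delta)I\},\qquad 0\le\delta\le K.$$
The entries of $t$ have a finite fourth moment, and those of $\xi_j$ a finite eighth moment.

The anisotropy $\delta$ need not be small. The scale of $\Sigma$ is a normalization that can be absorbed into $\sigma_\xi$. For lower bounds and exact limits we add the following.

**Assumption 3.2.** The target inputs and the noises $\epsilon,\xi_j$ are Gaussian.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K,\rho_0,b,\sigma_\eta$ and the fixed entry distributions. Throughout, $d$ exceeds a constant of the same kind. The minimax excess error is
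$$\mathcal R^*=\inf_{\hat\beta}\ \sup_{\Sigma\in\mathcal S_\delta}\mathcal R(\hat\beta;\Sigma).$$
The infimum is over all functions of $(X,y,\hat\theta_1,\dots,\hat\theta_m)$. They may depend on every distributional parameter except $\Sigma$.

### 3.1 The Proposed Moment Debiasing

Without noise, $\hat\theta_j$ is an orthogonal projection of $\beta$, so $\|\hat\theta_j\|^2=\hat\theta_j^T\beta$ for every $\Sigma$. Each pretrained model then gives one linear equation for $\beta$. Noise biases this regression, and the following algorithm corrects it.

**Algorithm 1 (moment debiasing).**

1. Compute
$$\hat\mu=\frac1m\sum_j\hat\theta_j,\qquad \hat\Gamma=\frac1m\sum_j(\hat\theta_j-\hat\mu)(\hat\theta_j-\hat\mu)^T,\qquad \hat h=\frac1m\sum_j(\hat\theta_j-\hat\mu)\|\hat\theta_j\|^2 .$$
2. Set $\hat V=\operatorname{span}\{\hat\mu,\ \hat\Gamma^+\hat\mu,\ \hat\Gamma^+\hat h\}$.
3. Return $\hat\beta_{\rm MD}=\arg\min_{u\in\hat V}\ \|y-Xu\|^2+\|u\|^2$.

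## 4 The General Case: An Unknown Anisotropic Source Covariance

Conditionally on $\beta$, define
$$\mu=\mathbb E\hat\theta_j,\qquad \Gamma=\operatorname{Cov}(\hat\theta_j),\qquad h=\operatorname{Cov}\big(\hat\theta_j,\|\hat\theta_j\|^2\big).$$
The algorithm rests on an identity in which $\Sigma$ enters the coefficients only through one scalar.

**Proposition 4.1.** *Under Assumption 3.1, let $\|\beta\|^2\le4b$. Then all eigenvalues of $\Gamma$ are of order $1/d$, and there is $a\in[\frac12,1]$ such that*
$$\Big\|\Gamma\beta-a\,h-(1-2a)\frac{\sigma_\eta^2}{d}\,\mu\Big\|\lesssim d^{-3/2}.$$

Thus $\beta$ lies within $O(d^{-1/2})$ of the span of $\Gamma^{-1}h$ and $\Gamma^{-1}\mu$. Estimating these vectors gives the next theorem. Both results are proved in Appendix C.

**Theorem 4.2.** *Under Assumption 3.1, for all $m,n\ge1$ and all $\Sigma\in\mathcal S_\delta$,*
$$\mathcal R(\hat\beta_{\rm MD};\Sigma)\ \lesssim\ \frac1m+\min\Big\{\delta^2,\frac dm\Big\}+\frac1n+\frac1d .$$

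For $\delta=0$ this gives the consistency conclusion of [1, Theorem 5.6], now for anisotropic targets and without knowing $\tilde n$ or an optimal penalty. For $\delta>0$ the additional term is unavoidable (proof in Appendix D).

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, if $m\le d\min\{n,d\}$, then*
$$\mathcal R^*\ \asymp\ \frac{d}{n+md}+\min\Big\{\delta^2,\ \frac{d}{n+m}\Big\}.$$
*The lower bound holds more generally whenever $m\le d^2$ or $\delta^2\ge1/d$.*

The first term is the rate when $\Sigma$ is known. The second is the cost of not knowing it. The two theorems settle consistency with no restriction on $m$.

**Corollary 4.4.** *Under Assumptions 3.1 and 3.2, let $d\to\infty$ with $n\asymp d$, and let $m,\delta$ depend on $d$. A predictor that is consistent uniformly over $\mathcal S_\delta$ exists if and only if*
$$m\to\infty\quad\text{and}\quad\min\{\delta^2,d/m\}\to0 .$$
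*In that case $\hat\beta_{\rm MD}$ is one. For fixed $\delta>0$ the condition is $m/d\to\infty$.*

## 5 With Fewer Models than Parameters, Scalar Debiasing Is Optimal but Inconsistent

The scalar debiasing of [1] is
$$\hat\beta_{\alpha,\tilde\rho}=\arg\min_u\ \|y-Xu\|^2+n\alpha\sum_{j=1}^m\|\tilde\rho u-\hat\theta_j\|^2 .$$
Let $d/n\to\gamma\in(0,\infty)$ and $\tilde n/d\to\rho_1$. Let $\Sigma_d\in\mathcal S_K$ have spectral distributions converging to $\nu$. Define $\kappa>0$, $\rho_2$ and $b_\perp$ by
$$\int\frac{\lambda}{\lambda+\kappa}\,d\nu=\rho_1,\qquad \rho_2=\int\Big(\frac{\lambda}{\lambda+\kappa}\Big)^2d\nu,\qquad b_\perp=b\Big(1-\frac{\rho_1^2}{\rho_2}\Big).$$
Let $g(-\phi;\gamma)=\int(x+\phi)^{-1}\,d\mathrm{MP}_\gamma(x)$ be the Marchenko–Pastur Stieltjes transform. Put
$$\mathcal R_\perp=\sigma_\epsilon^2\,\gamma\, g\big(-\gamma\sigma_\epsilon^2/b_\perp;\ \gamma\big),$$
with $\mathcal R_\perp=0$ if $b_\perp=0$. By Jensen's inequality, $\mathcal R_\perp>0$ unless $\nu$ is a point mass.

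**Theorem 5.1.** *Under Assumptions 3.1 and 3.2 with $\Sigma_x=I$, the following hold.*

*(a) If $m\to\infty$ at any rate, then $\inf_{\alpha,\tilde\rho>0}\mathcal R(\hat\beta_{\alpha,\tilde\rho};\Sigma_d)\to\mathcal R_\perp$. The limit is attained with $\tilde\rho=\rho_2/\rho_1$. The error and the optimal tuning do not depend on the eigenvectors of $\Sigma_d$.*

*(b) If $m=o(d)$, including bounded $m$, then*
$$\liminf_{d\to\infty}\ \inf_{\hat\beta}\ \sup_{U\text{ orthogonal}}\mathcal R(\hat\beta;U\Sigma_dU^T)\ \ge\ \mathcal R_\perp .$$

The proof is in Appendix E. In [1], $d\to\infty$ is taken before $m\to\infty$. Part (b) shows that **in this order of limits no method is consistent for a nondegenerate source spectrum, even when only the eigenvectors are unknown.**

## 6 Conclusion

An unknown anisotropic overparameterization bias can be removed without source data, using the second and third moments of the pretrained models. When $n\asymp d$, this is possible exactly when the number of models grows faster than the dimension. Well below that threshold, scalar debiasing is asymptotically the best choice as the number of models grows.

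# Appendices

## A Limitations

As in [1, Theorem 5.6], the sources are identically distributed, have Gaussian inputs, and relate to the target through the identity operator. Our constants depend on the condition number bound $K$, and we assume more moments of the source noise than [1]. For $m>d\min\{n,d\}$ our bounds match only up to an additive $O(1/n+1/d)$. In particular, we do not prove consistency at fixed $d$.

## B The Statistics of a Pretrained Model

We drop the index $j$ and write $k=\tilde n$, $\sigma=\sigma_\xi$, and
$$W=ZZ^T,\quad P=Z^+Z,\quad \Pi=\mathbb EP,\quad \tau=\mathbb E\operatorname{tr}W^{-1},\quad T=\mathbb E\operatorname{tr}W^{-2}.$$
Expectations here are conditional on $\beta$. We work in a basis where $\Sigma=\operatorname{diag}(\lambda_i)$, so the columns $z_i\sim\mathcal N(0,\lambda_iI_k)$ of $Z$ are independent. Flipping column signs preserves the law of $Z$. Hence $\Pi=\operatorname{diag}(\pi_i)$, and $\mathbb E(Z^TZ)^+$ is also diagonal.

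We use three published facts.

* **(F1)** [11, Proposition 10.4] If $G$ is a $k\times N$ standard Gaussian matrix and $N\ge k+4$, then $\mathbb P\{\|G^+\|\ge ex\sqrt N/(N-k+1)\}\le x^{-(N-k+1)}$ for $x\ge1$.
* **(F2)** [12] For a smooth function $f$ of a standard Gaussian vector and $p\ge1$, $\|f-\mathbb Ef\|_{L^p}\le C_p\big\|\,\|\nabla f\|\,\big\|_{L^p}$.
* **(F3)** [13] Let $x\in\mathbb R^q$ satisfy $\mathbb E(u^Tx)^4\le\chi\,(\mathbb E(u^Tx)^2)^2$ for all $u$. There are $C,c>0$, depending only on $\chi$, such that $N\ge Cq$ i.i.d. copies satisfy $\frac1N\sum x_ix_i^T\succeq\frac12\mathbb Exx^T$ with probability at least $1-2e^{-cN}$.

By (F1), $\|W^{-1}\|=O(1/d)$ in each fixed $L^p$, also after deleting two columns of $Z$. Only finitely many values of $p$ are needed below. Together with $\tau\ge k^2/\mathbb E\operatorname{tr}W$ and $T\ge\tau^2/k$, this gives $\tau\asymp1$ and $T\asymp1/d$. Also $\|Z\|=O(\sqrt d)$ in $L^p$.

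**Lemma B.1.**

*(i) For every $\beta$, $\mu=\Pi\beta$, $\frac{\rho}{1+\delta}\le\pi_i\le(1+\delta)\rho$, and $\operatorname{tr}\Gamma\lesssim1+\|\beta\|^2$. In particular, $\|\beta-\mu/\rho\|\le\delta\|\beta\|$.*

*(ii) $\operatorname{tr}W^{-1}-\tau=O(1/d)$ in each $L^p$.*

*(iii) Let $\|\beta\|^2\le4b$ and $\|u\|=1$. Each of $u^T\hat\theta$, $\|\hat\theta\|^2$ and $\hat\theta^T\theta$ deviates from its mean by $O(d^{-1/2})$ in $L^4$. If $\xi$ is Gaussian, this holds in each $L^p$.*

*(iv) If $\xi$ is Gaussian and $V$ is a fixed subspace with $\dim V\le k/2$, then $1/\operatorname{dist}(\hat\theta,V)=O(1)$ in each $L^p$.*

*Proof.* (i) We have $\hat\theta=P\theta+Z^+\xi$. Hence $\mu=\Pi\beta$ and $\mathbb E\|\hat\theta\|^2\le\|\beta\|^2+\sigma_\eta^2+\sigma^2\tau$. By Sherman–Morrison, $P_{ii}=M/(1+M)$ with $M=z_i^T(W-z_iz_i^T)^{-1}z_i$. Rescaling all columns to unit variance changes $M$, and hence $P_{ii}$, by a factor of at most $1+\delta$ in either direction. After this rescaling $\mathbb EP_{ii}=k/d$ by symmetry.

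(ii) Let $s=\|Z^+\|$, which is $O(d^{-1/2})$ in $L^p$. For $\alpha>0$, the gradient of $\operatorname{tr}(W+\alpha I)^{-1}$ in $Z$ has norm at most $2\sqrt k\,s^3$. Apply (F2) and let $\alpha\to0$.

(iii) Condition on $\xi$. Put $c=(W+\alpha I)^{-1}v$, $\hat\theta_\alpha=Z^Tc$ and $Q=Z^T(W+\alpha I)^{-1}$. Differentiation gives
$$\mathrm d\hat\theta_\alpha=(I-QZ)(\mathrm dZ)^Tc+Q\,(\mathrm dZ)(\theta-\hat\theta_\alpha)+QZ\,\mathrm d\eta .$$
Here $0\preceq QZ\preceq I$, $\|Q\|\le s$, $\|c\|\le s\|\hat\theta_\alpha\|$, and $\|\hat\theta_\alpha\|\le S:=\|\theta\|+s\|\xi\|$. In the standard Gaussian variables underlying $(Z,\eta)$, all three functions therefore have gradient norm $\lesssim(1+S)(sS+d^{-1/2})$. Apply (F2) and let $\alpha\to0$ by dominated convergence. The conditional $L^p$ deviations are $\lesssim d^{-1/2}(1+\|\xi\|^2/d)$.

Since $\mathbb EZ^+=0$ and $\mathbb EW^{-1}=(\tau/k)I$, the conditional means depend on $\xi$ only through the term $\tau\|\xi\|^2/k$ in the mean of $\|\hat\theta\|^2$. This term has $L^p$ deviation $O(d^{-1/2})$ when the noise has $2p$ moments.

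(iv) Given $(Z,\eta)$, $\hat\theta$ is Gaussian with covariance $\sigma^2(Z^TZ)^+\succeq\sigma^2P/\|Z\|^2$. The distance is at least the norm of the projection of $\hat\theta$ on $\operatorname{range}(P)\cap V^\perp$, a space of dimension at least $k/2$. By Anderson's inequality, this norm stochastically dominates $\sigma\chi_{\lceil k/2\rceil}/\|Z\|$. Inverse moments of the chi distribution give the claim. ∎

**Lemma B.2.** *Let $\ell_i=\lambda_i/(1+\tau\lambda_i)^2$. Uniformly in $i$,*
$$\pi_i=\frac{\tau\lambda_i}{1+\tau\lambda_i}+O(1/d).\tag{1}$$
*Uniformly in $i\ne l$, each of the following is $O(d^{-3/2})$:*
$$\mathbb EP_{il}^2-\ell_i\ell_lT,\qquad \operatorname{Var}P_{ii}-2\ell_i^2T,\qquad \operatorname{Cov}(P_{ii},P_{ll}),$$
$$\operatorname{Cov}(P_{ii},\operatorname{tr}W^{-1}),\qquad \mathbb E(Z^TZ)^+_{ii}-\ell_iT .$$

*Proof.* Let $J=\{i,l\}$, $\Lambda=\operatorname{diag}(\lambda_i,\lambda_l)$, $B=(W-Z_JZ_J^T)^{-1}$ and $M=Z_J^TBZ_J$. Woodbury's identity gives $P_{JJ}=I-(I+M)^{-1}$.

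The matrix $B-W^{-1}$ is positive semidefinite, with rank at most 2 and norm at most $\|B\|$. With Lemma B.1(ii), this gives $\operatorname{tr}B=\tau+O(1/d)$ in $L^p$ and $\mathbb E\operatorname{tr}B^2=T+O(d^{-2})$.

Let $Y=M-(\operatorname{tr}B)\Lambda$. Given $B$, it is centered, $Y_{ii}$ and $Y_{ll}$ are independent, and
$$\operatorname{Var}Y_{ii}=2\lambda_i^2\operatorname{tr}B^2,\qquad \operatorname{Var}Y_{il}=\lambda_i\lambda_l\operatorname{tr}B^2 .$$
The entries are Gaussian quadratic forms, so $Y=O(d^{-1/2})$ in $L^p$. With $D=(I+\tau\Lambda)^{-1}$ and $E=M-\tau\Lambda$,
$$(I+M)^{-1}=D-DED+DE(I+M)^{-1}ED .$$
Hence $P_{JJ}=I-D+DYD+O(1/d)$ in $L^2$. Taking first and second moments proves (1) and the first three estimates. The fourth follows from Cauchy–Schwarz and Lemma B.1(ii).

For the last, take $J=\{i\}$. Then $(Z^TZ)^+_{ii}=\|W^{-1}z_i\|^2=z_i^TB^2z_i/(1+M)^2$. The numerator is $O(1/d)$ in $L^2$ and has mean $\lambda_iT+O(d^{-2})$. Also $(1+M)^{-2}=(1+\tau\lambda_i)^{-2}+O(d^{-1/2})$ in $L^2$. ∎

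## C Proofs for the Moment Debiasing

### C.1 Proof of Proposition 4.1

Write $\hat\theta=P\beta+w$ with $w=P\eta+Z^+\xi$. Given $Z^TZ$, the vector $w$ is symmetric, as the map $(Z,\eta)\mapsto(-Z,-\eta)$ shows. Its conditional covariance is
$$\Xi=\tfrac{\sigma_\eta^2}{d}P+\sigma^2(Z^TZ)^+ .$$
Since $Pw=w$, we have $\|\hat\theta\|^2=\beta^TP\beta+2\beta^Tw+\|w\|^2$. Put $f=\operatorname{Cov}(P\beta,\beta^TP\beta)$. Terms odd in $w$ vanish and $\operatorname{tr}P=k$, so
$$\Gamma\beta=f+(\mathbb E\Xi)\beta,\qquad h=f+2(\mathbb E\Xi)\beta+\sigma^2\operatorname{Cov}(P\beta,\operatorname{tr}W^{-1}).\tag{2}$$

By sign symmetry, the last covariance has coordinates $\beta_i\operatorname{Cov}(P_{ii},\operatorname{tr}W^{-1})$, so its norm is $O(d^{-3/2})$. The same symmetry gives
$$f_i=\beta_i\Big[\sum_l\operatorname{Cov}(P_{ii},P_{ll})\beta_l^2+2\sum_{l\ne i}\mathbb EP_{il}^2\,\beta_l^2\Big].$$
Let $L=\operatorname{diag}(\ell_i)$ and $q=\beta^TL\beta\ge0$. Lemma B.2 gives $f_i=\beta_i[2qT\ell_i+O(d^{-3/2})]$. It also gives $\mathbb E\Xi=\frac{\sigma_\eta^2}{d}\Pi+\sigma^2TL+O(d^{-3/2})$ in operator norm. Up to vectors of norm $O(d^{-3/2})$, (2) therefore reads
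$$\Gamma\beta=\tfrac{\sigma_\eta^2}{d}\mu+(2q+\sigma^2)TL\beta,\qquad h=\tfrac{2\sigma_\eta^2}{d}\mu+(2q+2\sigma^2)TL\beta .$$
Eliminating $L\beta$ proves the identity with $a=(2q+\sigma^2)/(2q+2\sigma^2)$.

Finally, $\Gamma\succeq\mathbb E\Xi$, whose eigenvalues are $\gtrsim1/d$. Lemma B.1(iii) gives $\|\Gamma\|\lesssim1/d$. ∎

### C.2 Fitting the target data in a subspace

**Lemma C.1.** *Fix $\beta$ and a subspace $V$, and let $\hat\beta_V=\arg\min_{u\in V}\|y-Xu\|^2+\|u\|^2$. Suppose that $\dim V\le3$, or that $n\ge C\dim V$ for a large constant $C$. Then*
$$\mathbb E\|\hat\beta_V-\beta\|^2\lesssim\operatorname{dist}^2(\beta,V)+\frac{\dim V+\|\beta\|^2}{n}.$$

*Proof.* Let the columns of $Q$ be an orthonormal basis of $V$. Put $\beta_V=QQ^T\beta$ and $B=(Q^TX^TXQ+I)^{-1}$. Then
$$\hat\beta_V-\beta_V=QB\big[Q^TX^T\big(X(\beta-\beta_V)+\epsilon\big)-Q^T\beta\big].$$
Since $\|BQ^TX^T\|^2\le\|B\|$, its mean squared norm given $X$ is
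$$\lesssim\|B\|\,\|X(\beta-\beta_V)\|^2+\|B\|\dim V+\|B\|^2\|\beta\|^2 .$$
By (F3) and $\|B\|\le1$, we have $\mathbb E\|B\|^2\lesssim n^{-2}$. For bounded $n$ this is immediate. Also $\mathbb E\|Xu\|^4\lesssim n^2\|u\|^4$. Cauchy–Schwarz completes the proof. ∎

### C.3 Proof of Theorem 4.2

Condition on $\beta$. Lemma B.1(i) gives
$$\mathbb E\|\hat\mu/\rho-\beta\|^2\lesssim\delta^2\|\beta\|^2+\frac{1+\|\beta\|^2}{m}.\tag{3}$$
We claim that for $\|\beta\|^2\le4b$,
$$\mathbb E\operatorname{dist}^2(\beta,\hat V)\lesssim\frac dm+\frac1d.\tag{4}$$
The distance never exceeds $\|\beta\|$, so we may assume that $m/d$ exceeds a large constant.

Let $a'=(1-2a)\sigma_\eta^2/d$, and set
$$x_j=\hat\theta_j-\mu,\qquad s_j=a\big(\|\hat\theta_j\|^2-\mathbb E\|\hat\theta_j\|^2\big)-x_j^T\beta ,$$
with averages $\bar x,\bar s$. By Lemma B.1(iii), $s_j$, $\bar s$ and each $u^Tx_j$ with $\|u\|=1$ are $O(d^{-1/2})$ in $L^4$. Summing over coordinates gives $\mathbb E\|x_j\|^4\lesssim1$ and $\mathbb E\|\bar x\|^4\lesssim m^{-2}$.

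Since the eigenvalues of $\Gamma$ are of order $1/d$, (F3) applies to $x_j$. We have $\hat\Gamma=\frac1m\sum x_jx_j^T-\bar x\bar x^T$. By (F3) and Markov's inequality for $\|\bar x\|^2$, we get $\hat\Gamma\succeq\Gamma/4$ outside an event of probability $O(d/m)$. That event contributes $O(d/m)$ to (4).

Outside it, the vector $u^*=\hat\Gamma^{-1}(a\hat h+a'\hat\mu)$ lies in $\hat V$. Proposition 4.1 says that $\mathbb Ex_js_j=-a'\mu+O(d^{-3/2})$. Hence
$$\hat\Gamma(u^*-\beta)=\frac1m\sum_j(x_js_j-\mathbb Ex_js_j)-\bar x\bar s+a'\bar x+O(d^{-3/2}).$$
The right side has mean squared norm $\lesssim\frac1{md}+\frac1{d^3}$. Since $\|\hat\Gamma^{-1}\|\lesssim d$, (4) follows.

The space $\hat V$ contains $\hat\mu/\rho$ and is independent of $(X,\epsilon)$. Apply Lemma C.1 with the better of (3) and (4), and average over $\beta$. The event $\|\beta\|^2>4b$ adds at most $\mathbb E[\|\beta\|^2;\|\beta\|^2>4b]\lesssim1/d$ to the mean squared distance. ∎

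## D Proofs of Theorem 4.3 and Corollary 4.4

For the lower bound we rotate $\beta$ and $\Sigma$ together while keeping $\mu$ fixed. We first show that one pretrained model carries little information about such a rotation. In this appendix $\xi$ is Gaussian.

### D.1 The density of a pretrained model

Let $E_{k-1}(M)$ denote the sum of the principal minors of $M$ of order $k-1$.

**Lemma D.1.** *For $t\ne0$, put*
$$w=t-\theta,\quad \Omega=\Sigma^{-1}+\frac{ww^T}{\sigma^2},\quad F=t^T\Omega t,\quad G=\sigma^2+w^T\Sigma w,\quad P_t^\perp=I-\frac{tt^T}{\|t\|^2}.$$
*Given $\theta$, the density of $\hat\theta$ at $t$ is, up to a factor depending only on $d,k,\sigma$,*
$$p(t\mid\theta,\Sigma)\propto(\det\Sigma)^{-1/2}\,\|t\|^2\,F^{-\frac{d-k+2}{2}}\,G^{-\frac{k-1}{2}}\,E_{k-1}(\Omega^{-1}P_t^\perp).$$

*Proof.* In the joint density of $(Z,v)$ substitute $v=ZZ^Tc$. The Jacobian is $\det(ZZ^T)$, and $\hat\theta=t=Z^Tc$, $v=Zt$. So $(Z,c)$ has density proportional to
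$$(\det\Sigma)^{-k/2}\det(ZZ^T)\exp\big(-\tfrac12\operatorname{tr}(Z\Omega Z^T)\big).$$
This expression and $t$ are invariant under $(Z,c)\mapsto(OZ,Oc)$ for orthogonal $O$. We may therefore take $c=(x,0,\dots,0)$, $x>0$, with weight $x^{k-1}dx$.

The first row of $Z$ is then $t/x$, which contributes a Jacobian $x^{-d}$. If $Z'$ holds the other rows, then $\det(ZZ^T)=x^{-2}\|t\|^2\det(Z'P_t^\perp Z'^T)$. By Cauchy–Binet, the Gaussian integral over $Z'$ is proportional to $(\det\Omega)^{-(k-1)/2}E_{k-1}(\Omega^{-1}P_t^\perp)$. Finally, $\det\Omega=G/(\sigma^2\det\Sigma)$ and
$$\int_0^\infty x^{k-d-3}e^{-F/(2x^2)}dx\ \propto\ F^{-(d-k+2)/2}.\qquad∎$$

### D.2 Rotations that preserve the mean

Let $\mathsf P_{\beta,\Sigma}$ be the law of $\hat\theta$ given $\beta$. Let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ be the squared Hellinger distance.

**Lemma D.2.** *Let $\|\beta\|^2\le4b$ and $\Sigma\in\mathcal S_\delta$. If $R$ is a rotation by an angle $\varphi$ in a two-dimensional plane orthogonal to $\mu$, then*
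$$H(\mathsf P_{\beta,\Sigma},\mathsf P_{R\beta,R\Sigma R^T})\lesssim|\varphi|\,(\delta+d^{-1/2}).$$

*Proof.* Write $R_s=e^{sA}$ with $A=u_1u_2^T-u_2u_1^T$, where $u_1,u_2$ is an orthonormal basis of the plane. Then $A\mu=0$ and $|x^TAx'|\le\|Ax\|\|Ax'\|$. Lemma B.1(i) gives $\|A\beta\|\lesssim\delta$.

It suffices to bound the distance between the joint laws of $(t,\eta)$, where $t=\hat\theta$. Relative to Lebesgue measure times the law of $\eta$, their densities are
$$p_s(t,\eta)=p(t\mid R_s\beta+\eta,\ R_s\Sigma R_s^T)=p_0(R_s^Tt,R_s^T\eta).$$
They are positive and smooth in $s$ for $t\neq0$. The base measure is rotation invariant, so the Fisher information $\mathcal I$ does not depend on $s$. Integrating $\partial_s\sqrt{p_s}$ gives $H\le\frac12|\varphi|\sqrt{\mathcal I}$.

Let dots denote derivatives at $s=0$, with $t,\eta$ fixed. By Lemma D.1 the score is
$$-\frac{d-k+2}{2}\frac{\dot F}{F}-\frac{k-1}{2}\frac{\dot G}{G}+\frac{\dot E_{k-1}}{E_{k-1}}.\tag{5}$$

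*The first two terms.* Put
$$N=\Sigma^{-1}-I,\qquad \zeta=t^Tw/\sigma^2,\qquad t'=t-\eta,\qquad r=\Sigma^{-1}\mu-\tau(\beta-\mu).$$
Then $\|N\|\le\delta$, and (1) gives $\|r\|\lesssim1/d$. Since $t^Tw=\theta^TZ^+\xi+\xi^TW^{-1}\xi$, we have $\mathbb E\zeta=\tau$. Using $\dot w=-A\beta$, $\dot\Sigma=A\Sigma-\Sigma A$, $x^TAx=0$ and $A\mu=0$,
$$\dot F=2t^TA(Nt-\zeta\beta)=2t^TA\big[N(t-\mu)-(\zeta-\tau)\beta+r\big],$$
$$\dot G=2t'^TA\Sigma(t'-\beta)=2t'^TA\big[(\Sigma-I)(t'-\mu)+\Sigma r/\tau\big].$$
By Lemma B.1(iii), $\|At\|$ and $\|At'\|$ are $O(d^{-1/2})$ in each $L^p$. By the same lemma, $A$ applied to either bracket is $O(\delta d^{-1/2}+d^{-1})$ in each $L^p$. Moreover, $G\ge\sigma^2$, and $1/F\le(1+\delta)/\|t\|^2=O(1)$ in $L^p$ by Lemma B.1(iv). By Hölder's inequality, the first two terms of (5) are $O(\delta+d^{-1/2})$ in $L^2$.

*The third term.* Write $\Omega_s=\Omega^{1/2}J_s\Omega^{1/2}$, so $J_0=I$. Use an orthonormal eigenbasis of $\Omega^{-1/2}P_t^\perp\Omega^{-1/2}$, with eigenvalues $x_i\ge0$. In this basis
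$$E_{k-1}(\Omega_s^{-1}P_t^\perp)=\sum_{|S|=k-1}\det\big((J_s^{-1})_{SS}\big)\prod_{i\in S}x_i .$$
Each determinant equals 1 at $s=0$ and has derivative $-\sum_{i\in S}\dot J_{ii}$. With $\|\cdot\|_*$ the nuclear norm, it follows that
$$|\dot E_{k-1}/E_{k-1}|\le\|\dot J\|_*\le(1+\delta)\|\dot\Omega\|_* .$$
Since $\dot\Omega=AN-NA+(\dot ww^T+w\dot w^T)/\sigma^2$, this is $\lesssim\delta(1+\|w\|)$, which is $O(\delta)$ in $L^2$. Hence $\sqrt{\mathcal I}\lesssim\delta+d^{-1/2}$. ∎

### D.3 The lower bound

**The first term.** Fix any $\Sigma\in\mathcal S_\delta$, and reveal all source data and all $\eta_j$. The posterior of $\beta$ is Gaussian with precision
$$\Lambda=\tfrac dbI+X^TX/\sigma_\epsilon^2+\sum_jZ_j^TZ_j/\sigma^2 .$$
By Jensen's inequality,
$$\mathcal R^*\gtrsim\mathbb E\operatorname{tr}\Lambda^{-1}\ge\frac{d^2}{\mathbb E\operatorname{tr}\Lambda}\gtrsim\frac{d}{n+md}.\tag{6}$$

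**The second term.** Let $C_1$ be a large constant. If $\delta\le C_1/d$, the hypothesis forces $m\le d^2$. Then $\delta^2\lesssim1/m$, so the second term is $\lesssim\min\{1/m,d/n\}$ and (6) suffices. Assume now that $\delta>C_1/d$.

*Step 1: the component missed by the mean.* Let $\Sigma_0$ have $\lfloor d/2\rfloor$ eigenvalues $1+\delta$, with the rest equal to 1. Its matrix $\Pi$ equals constants $\pi_+,\pi_-$ on the two eigenspaces, and (1) gives $\pi_+-\pi_-\asymp\delta$.

Draw $\beta_0\sim\mathcal N(0,\frac bdI)$, with components $\beta_\pm$ in these eigenspaces, and let $\mu_0=\Pi\beta_0$. With probability at least $1/2$, both $\|\beta_\pm\|^2$ lie in $[b/4,b]$. On this event,
$$\Delta^2:=\operatorname{dist}^2(\beta_0,\operatorname{span}\mu_0)=\frac{(\pi_+-\pi_-)^2\|\beta_+\|^2\|\beta_-\|^2}{\|\mu_0\|^2}\asymp\delta^2 .$$

*Step 2: a hypercube of rotations.* On this event, let $\Delta e_0$ be the component of $\beta_0$ orthogonal to $\mu_0$. Complete $e_0$ to an orthonormal basis $e_0,\dots,e_{d'}$ of $\mu_0^\perp$, where $d'=d-2$. For $\omega\in\{\pm1\}^{d'}$ and $0<\varphi\le1$, set
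$$u_\omega=\frac{\varphi}{\sqrt{d'}}\sum_{i\ge1}\omega_ie_i,\qquad R_\omega=\exp(u_\omega e_0^T-e_0u_\omega^T).$$
Off the event, set $R_\omega=I$. On the event, $R_\omega\mu_0=\mu_0$ and
$$e_i^TR_\omega\beta_0=\omega_i\,\Delta\sin\varphi/\sqrt{d'}\qquad(i\ge1).\tag{7}$$
The remaining components of $R_\omega\beta_0$ do not depend on $\omega$.

Draw $\omega$ uniformly and $U$ from Haar measure on the orthogonal group, independently. Set
$$\beta=UR_\omega\beta_0,\qquad\Sigma=UR_\omega\Sigma_0R_\omega^TU^T .$$
The matrix $UR_\omega$ is Haar distributed and independent of $\beta_0$. So $\beta\sim\mathcal N(0,\frac bdI)$ independently of $\Sigma\in\mathcal S_\delta$, and $\mathcal R^*$ is at least the Bayes error of this experiment. We reveal $U$ and $\beta_0$ to the learner and work on the event of Step 1.

*Step 3: neighboring vertices.* Let $\omega,\omega'$ differ in one coordinate. The exponential is 1-Lipschitz on skew-symmetric matrices, so $\|R_\omega-R_{\omega'}\|\le2\varphi/\sqrt{d'}$.

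The matrix $R_\omega^TR_{\omega'}$ rotates the three-dimensional space $\operatorname{span}\{e_0,u_\omega,u_{\omega'}\}\subset\mu_0^\perp$ and fixes its complement. It is therefore a plane rotation by an angle of at most $\pi\varphi/\sqrt{d'}$. After undoing the common rotation $UR_\omega$, Lemma D.2 applies to each pretrained model.

By (7), the target data have Kullback–Leibler divergence $\lesssim n\delta^2\varphi^2/d$. The squared Hellinger distance is subadditive over independent observations and is at most this divergence. For all the data together,
$$H^2\lesssim\frac{\varphi^2}{d}\Big[(n+m)\delta^2+\frac md\Big].$$
Take $\varphi^2=c_0\min\{1,\ d/((n+m)\delta^2)\}$. Since $m\le d^2$ or $\delta^2\ge1/d$, we get $H^2\lesssim c_0$. For a small constant $c_0$, the total variation distance is at most $1/2$.

*Step 4: Assouad's argument [14].* Every estimator now misses the sign of each coordinate in (7) with probability at least $1/4$, averaged over $\omega$. Summing over the coordinates,
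$$\mathcal R^*\gtrsim\delta^2\sin^2\varphi\gtrsim\min\Big\{\delta^2,\frac d{n+m}\Big\}.$$
Together with (6), this proves the lower bound.

### D.4 The upper bound and the corollary

Three estimators are available.

* The target data alone give error $\lesssim d/n$. Use Lemma C.1 with $V=\mathbb R^d$ if $n\ge Cd$, and the zero vector otherwise.
* By (3), $\hat\mu/\rho$ has error $\lesssim1/m+\delta^2$.
* By Theorem 4.2, $\hat\beta_{\rm MD}$ has error $\lesssim d/m$ when $m\le d\min\{n,d\}$.

The first two give $\mathcal R^*\lesssim\frac d{n+md}+\delta^2$. The first and third give $\mathcal R^*\lesssim\frac d{n+m}$. This proves Theorem 4.3.

If $\Sigma$ is known, $\Pi^{-1}\hat\mu$ has error $\lesssim1/m$ by Lemma B.1(i). With (6), the rate is then $d/(n+md)$, as stated after the theorem.

In Corollary 4.4, sufficiency follows from Theorem 4.2. For necessity, along indices with $m\le d^2$ the lower bound gives $\mathcal R^*\gtrsim1/m+\min\{\delta^2,d/m\}$, because $n\asymp d$ and $\delta\le K$. Along indices with $m>d^2$, both conditions hold automatically. ∎

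## E Proof of Theorem 5.1

Sum (1) over $i$ and use $\operatorname{tr}\Pi=k$. Since $\tau\asymp1$ and $\tau\lambda/(1+\tau\lambda)$ is strictly increasing in $\tau$, we get $\tau\to1/\kappa$. Consequently
$$\tfrac1d\operatorname{tr}\Pi\to\rho_1,\qquad\tfrac1d\operatorname{tr}\Pi^2\to\rho_2 .\tag{8}$$

### E.1 Part (a)

The predictor is ridge regression centered at $\hat\mu/\tilde\rho$, with penalty $\phi=n\alpha m\tilde\rho^2$. The center has mean squared error
$$B(\tilde\rho)=\frac bd\operatorname{tr}(I-\Pi/\tilde\rho)^2+\frac{\mathbb E\operatorname{tr}\Gamma}{m\tilde\rho^2}.$$
This is a quadratic in $1/\tilde\rho$ and depends on $\Sigma_d$ only through its spectrum. By (8) and Lemma B.1(i), both $\min_{\tilde\rho}B(\tilde\rho)$ and $B(\rho_2/\rho_1)$ tend to $b_\perp$.

Let $x_i$ be the eigenvalues of $X^TX$. By rotation invariance of $X$,
$$\mathcal R=\mathbb E\sum_i\frac{\sigma_\epsilon^2x_i+\phi^2B/d}{(x_i+\phi)^2}.$$
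Each term is minimized at $\phi=\sigma_\epsilon^2d/B$. The resulting error is
$$\sigma_\epsilon^2\,\mathbb E\operatorname{tr}\big(X^TX+(\sigma_\epsilon^2d/B)I\big)^{-1}.$$
It increases with $B$ and is at most $B$. As $B\to b_\perp$, it tends to $\mathcal R_\perp$ by the Marchenko–Pastur law. ∎

### E.2 Part (b)

Assume $b_\perp>0$. Let $\Sigma=U\Sigma_dU^T$ with $U$ Haar distributed and independent of $\beta$. We bound the Bayes error from below. Let $V_j=\operatorname{span}\{\mu,\hat\theta_1,\dots,\hat\theta_j\}$, and let $r_j$ be the component of $\beta$ orthogonal to $V_j$.

*Step 1: the length of the residual.* By (8) and Chebyshev's inequality,
$$\|r_0\|^2=\|\beta\|^2-\frac{(\beta^T\Pi\beta)^2}{\|\Pi\beta\|^2}\to b_\perp\quad\text{in probability}.$$
Moreover,
$$\|r_{j-1}\|^2-\|r_j\|^2=\frac{\big(r_{j-1}^T(\hat\theta_j-\mu)\big)^2}{\operatorname{dist}^2(\hat\theta_j,V_{j-1})}.$$
Condition on $\Sigma$, on the earlier models, and on $\beta$ with $\|\beta\|^2\le4b$. By Lemma B.1(iii), (iv) and Cauchy–Schwarz, this decrement has mean $O(1/d)$. Since $m=o(d)$, we get $\|r_m\|^2\to b_\perp$ in probability.

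*Step 2: the direction of the residual.* Write $r=r_m$, $\varrho=\|r\|$ and $d'=d-m-1$. Reveal $\mu$, $\beta-r$ and $\varrho$, in addition to the pretrained models. The law of $(\beta,\mu,\hat\theta_1,\dots,\hat\theta_m)$ is invariant under simultaneous rotation. Hence $r$ is conditionally uniform on the sphere of radius $\varrho$ in $V_m^\perp\cong\mathbb R^{d'}$.

The target data reduce to $y'=X'r+\epsilon$. Here $X'$ is an $n\times d'$ standard Gaussian matrix, independent of $r$ and of the revealed variables.

*Step 3: estimation on a sphere.* Ridge regression is known to be asymptotically minimax on spheres [16]. We prove the bound that we need by a van Trees argument, as in [15]. Condition on $X'$ and the revealed variables. Put $\omega=r/\varrho$, $J=X'^TX'/\sigma_\epsilon^2$ and
$$\psi=(I-\omega\omega^T)\frac{X'^T(y'-X'r)}{\sigma_\epsilon^2}-\frac{d'-1}{\varrho}\,\omega .$$
On the sphere, the tangential gradient satisfies $\int\nabla_{\!S}f=\frac{d'-1}{\varrho}\int f\omega$. Taking $f$ to be the likelihood gives $\mathbb E[\psi\mid y']=0$. So every estimator $\hat r$ with finite error satisfies
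$$\mathbb E(\hat r-r)\psi^T=-\mathbb E\,r\psi^T=(1-1/d')I .$$
Using $\mathbb E[\omega\omega^TJ\omega\omega^T]=\frac{2J+(\operatorname{tr}J)I}{d'(d'+2)}$, we also get
$$\mathbb E\psi\psi^T\preceq J+\Big(\frac{d'}{\varrho^2}+\frac{\operatorname{tr}J}{d'^2}\Big)I .$$
The matrix Cauchy–Schwarz inequality now yields
$$\mathbb E\|\hat r-r\|^2\ge\Big(1-\frac1{d'}\Big)^2\operatorname{tr}\Big[J+\Big(\frac{d'}{\varrho^2}+\frac{\operatorname{tr}J}{d'^2}\Big)I\Big]^{-1}.$$
We have $d'/n\to\gamma$ and $\varrho^2\to b_\perp$ in probability, and $\operatorname{tr}J/d'^2$ is bounded in probability. By the Marchenko–Pastur law, the right side tends to $\mathcal R_\perp$ in probability. Fatou's lemma completes the proof. ∎
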